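# Rank Transitions in School Choice: Where and How Often Rank Distributions Cross in Uniform Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mennle and Seuken compare the classic Boston mechanism (BM), the adaptive Boston mechanism (ABM), and Deferred Acceptance (DA) by *rank transitions*, the points at which cumulative rank distributions first cross. We ask how far out these points can lie and whether the first crossing is the only one. We study expected rank distributions with $m$ schools of $q$ seats each, $mq$ truthful students with independent uniform preferences, and a single priority order. First, all three rank transitions are bounded by one absolute constant, for all $m$ and $q$, with a single exception. The exception is BM against DA with $q=1$: for large $m$ these two cross exactly once, at rank $(\sqrt3/2+o(1))\sqrt{m\ln m}$. Second, the number of times ABM crosses each of the other two mechanisms tends to infinity with $m$, uniformly in $q$. For $q=1$ it is at least $2\ln m-O(1)$. Thus neither single crossing nor the hypothesized order of the three rank transitions holds in general.

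## 1 Introduction

School districts commonly report how many students obtained one of their top $k$ choices. Which mechanism does best on this statistic depends on $k$. A mechanism that favors first choices tends to place the remaining students badly, so its lead is lost at some rank.

### 1.1 Rank Transitions

Mennle and Seuken (2014) call the last rank up to which a mechanism $\varphi$ stays weakly ahead of a mechanism $\psi$ the *rank transition* $K(\varphi,\psi)$. In their simulations with uniform preferences, the triple
$$\big(K(\mathrm{ABM},\mathrm{DA}),\ K(\mathrm{BM},\mathrm{DA}),\ K(\mathrm{BM},\mathrm{ABM})\big)$$
rises from $(2,3,5)$ with 10 schools to $(5,11,24)$ with 100 schools. They hypothesize that the transitions increase with the number of schools (Hypothesis 2) and occur in this order (Hypothesis 4). Their interpretation of the transitions rests on each pair of curves crossing once.

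This suggests that with enough schools, the Boston mechanisms would lead on any given number of top ranks. We ask whether that is so, and what happens after the first crossing.

### 1.2 A Motivating Example

Take four students with independent uniform preferences and four schools with one seat each. The expected numbers of students who miss their top $k$ choices are:

| Mechanism | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| BM | 1.266 | 0.681 | 0.321 |
| ABM | 1.266 | 0.717 | 0.303 |
| DA | 1.500 | 0.667 | 0.250 |

Every pair crosses once, and the transitions $(1,1,2)$ have the hypothesized order. Both features disappear when the numbers of students and schools in this example become large.

### 1.3 Contributions

All our results concern expected rank distributions under truthful uniform preferences, a single priority order, equal capacities, and as many seats as students.

We show that the transitions are bounded by an absolute constant whenever schools have at least two seats, and that the two transitions involving ABM are bounded with one seat as well (Theorem 1). We locate the remaining transition asymptotically and show that it is the only crossing of that pair in large markets (Theorem 2). Together these results refute Hypothesis 4. Finally, we show that ABM crosses both other mechanisms unboundedly often (Theorem 3).

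## 2 Related Work

The closest work is by Pritchard and Wilson (2023). For unit capacities they derive the limiting share of students at each fixed rank under all three mechanisms. The case $q=1$ of our Proposition 1 is essentially theirs, and we borrow their way of separating ABM's applications from their positions in the preference lists. On the welfare measures they study, BM beats ABM, which beats serial dictatorship.

Ortega (2026) shows that with unit capacities all three mechanisms have expected average rank $(1+o(1))\ln m$, and he extends the result for BM and DA to bounded capacities. That equivalence does not determine which mechanism leads at a given rank. The lead is decided by lower-order terms, a periodic factor, and, in Theorem 2, finite-market fluctuations.

The hypotheses of Mennle and Seuken were motivated by the single crossing results of Arnosti (2016) for continuum markets. We consider finite, exactly balanced markets with complete lists.

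Our Poisson embedding is a standard device for urn problems (Holst, 1986). The Markov chain behind ABM with unit capacities turns out to be the approximate counter of Morris (1978). Product formulas and small periodic fluctuations for that counter go back to Flajolet (1985).

## 3 Preliminaries

**Markets.** There are $m$ schools with $q$ seats each and $mq$ students. Preferences are independent, uniformly random strict orders of all schools, and they are reported truthfully. All schools use one priority order, which is independent of the preferences. A school is *open* if it has a vacant seat.

**Mechanisms.** With a single priority order, DA is serial dictatorship: students take their favorite open school in order of priority. Under BM, each unassigned student applies to her $r$-th choice in round $r$. Under ABM, she applies to her favorite among the schools open at the start of the round. In both, schools accept applicants permanently, by priority, until they are full.

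**Transitions and crossings.** Let $T_k^\varphi$ be the expected number of students who miss their top $k$ choices under $\varphi$. As in the simulations of Mennle and Seuken, $K(\varphi,\psi)$ is the largest $K\le m$ such that $T^\varphi_k\le T^\psi_k$ for all $k\le K$. The number of *crossings* is the number of sign changes of $(T_k^\varphi-T_k^\psi)_{k=1}^m$, ignoring zeros.

**Counters.** The *counter* with step probabilities $\pi_1,\pi_2,\dots$ is the Markov chain $(J_k)_{k\ge1}$ with $J_1=1$ that moves from $r$ to $r+1$ with probability $\pi_r$ and otherwise stays at $r$.

## 4 Location of the Rank Transitions

### 4.1 Rank Distributions with Many Schools

Let $Z_q=(\Gamma_q-q)/\sqrt q$, where $\Gamma_q$ is a sum of $q$ independent unit exponentials, and let $Z_\infty$ be standard normal. For $q^*\in\{1,2,\dots,\infty\}$ put
$$p(t)=\mathbb P(Z_{q^*}>t),\qquad s(t)=\int_t^\infty p(v)\,dv .$$
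Define $a_1=b_1=0$ and
$$a_{r+1}=a_r+\frac{s(a_r)}{p(a_r)},\qquad b_{r+1}=b_r+s(b_r).$$

**Proposition 1.** *Let $m\to\infty$ and $q\to q^*$. For each fixed $k\ge1$, $T_k^\varphi/(m\sqrt q)\to\tau_k^\varphi$, where*
$$\tau_k^{\rm DA}=\int_{\mathbb R}p(1-p)^k\,dt,\qquad \tau_k^{\rm BM}=s(b_k),\qquad \tau_k^{\rm ABM}=\mathbb E\,s(a_{J_k}),$$
*and $J$ is the counter with step probabilities $p(a_r)$. For $q=1$ and every $m$, $T_k^{\rm DA}=(m-k)/(k+1)$.*

The proof is in Appendix A. To describe large ranks we need Euler's constant $\gamma$ and the continuous 1-periodic function
$$\Psi(y)=\sum_{j\in\mathbb Z}e^{y-j}\exp(-e^{y-j}).$$
Its Fourier coefficients are $\int_0^1\Psi(y)e^{2\pi\mathrm ihy}dy=\Gamma(1+2\pi\mathrm ih)\neq0$. Hence $\Psi$ has mean 1 and is not constant, and we can fix $y_-,y_+\in[0,1)$ with
$$\Psi(y_-)<1<\Psi(y_+).\tag{1}$$

**Proposition 2.** *Fix $q^*\in\{1,2,\dots,\infty\}$.*

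1. *As $k\to\infty$, $\tau_k^{\rm BM}/\tau_k^{\rm DA}\to1$. Moreover,*
$$\frac{\tau_k^{\rm BM}}{\tau_k^{\rm DA}}-1\sim\begin{cases}\gamma(q^*-1)/\ln^2k,&2\le q^*<\infty,\\ \gamma/(2\ln k),&q^*=\infty.\end{cases}$$
2. *For each real $y$, $\tau_k^{\rm ABM}/\tau_k^{\rm DA}\to\Psi(y)$ along $k=\lfloor e^y/p(a_R)\rfloor\to\infty$, as $R\to\infty$.*
3. *For $q^*=1$,*
$$\tau_k^{\rm ABM}=\sum_{j\ge0}e^{-j}(1-e^{-j})^k\prod_{l>j}(1-e^{-l}).$$

The proof is in Appendix B.

### 4.2 The Bounded Transitions

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m$,*

- *$K(\mathrm{ABM},\mathrm{DA})\le C$ and $K(\mathrm{BM},\mathrm{ABM})\le C$ for all $q\ge1$;*
- *$K(\mathrm{BM},\mathrm{DA})\le C$ for all $q\ge2$.*

*Proof.* Suppose one of these transitions $K(\varphi,\psi)$ tends to infinity along a sequence of admissible markets. Then $m\to\infty$, and along a subsequence $q\to q^*\le\infty$. Proposition 1 gives $\tau^\varphi_k\le\tau^\psi_k$ for every $k$. For BM and DA we have $q^*\ge2$, so this contradicts part 1 of Proposition 2. For the other two pairs, parts 1 and 2 together with (1) show that $\tau^\varphi_k-\tau^\psi_k$ takes both signs infinitely often, which is again a contradiction. ∎

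**Numerical values.** The proof gives no explicit $C$, but the limits in Proposition 1 are easy to evaluate. For $q^*=\infty$, the first sign changes occur as follows.

| $k$ | 3 | 4 | 9 | 10 | 33 | 34 |
|---|---|---|---|---|---|---|
| $\tau_k^{\rm BM}$ | .1607 | .1223 | .05354 | .04788 | .012984 | .012560 |
| $\tau_k^{\rm ABM}$ | .1816 | .1355 | .05629 | .05012 | .012986 | .012553 |
| $\tau_k^{\rm DA}$ | .1831 | .1336 | .05374 | .04768 | | |

These values indicate that the triple of transitions equals $(3,9,33)$ once $m$ and $q$ are both large. The evaluation has no certified error bounds, and no theorem depends on it.

### 4.3 Comparing BM and DA with Unit Capacities

**Theorem 2.** *Let $q=1$. For all sufficiently large $m$, BM and DA cross exactly once, and*
$$K(\mathrm{BM},\mathrm{DA})=\Big(\frac{\sqrt3}{2}+o(1)\Big)\sqrt{m\ln m}.$$

*Proof Outline (formal proof in Appendix C).* BM leads at rank $k<m$ exactly when $D_k=(m-k)/T_k^{\rm BM}-(k+1)$ is positive. For large $k\le m^{2/3}$ we show
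$$D_k=(\tfrac12+o(1))\ln k-(\tfrac13+o(1))\,k^2/m.$$
The second term is invisible in fixed-rank limits. Its coefficient depends on the variance of the number of unassigned students, which is asymptotically one third of the mean. An exact monotonicity property of the second factorial moment then excludes later crossings. ∎

Theorems 1 and 2 immediately refute Hypothesis 4.

**Corollary 1.** *For $q=1$ and all sufficiently large $m$, $K(\mathrm{BM},\mathrm{DA})>K(\mathrm{BM},\mathrm{ABM})$.*

## 5 Number of Crossings

**Theorem 3.** *Let $\varphi\in\{\mathrm{BM},\mathrm{DA}\}$.*

1. *The number of crossings of ABM and $\varphi$ tends to infinity as $m\to\infty$, uniformly in $q$.*
2. *Let $q=1$. Whenever $k\to\infty$ and $k/m\to0$,*
$$T_k^{\rm ABM}/T_k^\varphi=\Psi(\ln k)+o(1).$$
*Consequently, ABM and $\varphi$ cross at least $2\ln m-O(1)$ times.*

*Proof Outline (formal proof in Appendix D).* Each late round of ABM divides the number of open schools by about $e$. Students assigned in successive rounds therefore receive ranks on scales that differ by a factor $e$, and summing over rounds produces $\Psi$. Part 1 follows from Propositions 1 and 2. For part 2 we show that this description remains valid as long as many schools are open. ∎

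The amplitude of $\Psi$ is about $2|\Gamma(1+2\pi\mathrm i)|\approx6.5\cdot10^{-4}$. The repeated crossings thus rule out a single crossing theorem for ABM in these markets, but the welfare differences they create are very small.

## 6 Conclusion

In balanced uniform markets with a single priority order, adding schools does not extend the initial lead of the Boston mechanisms indefinitely. The only exception is BM against DA with one seat per school, so the unit-capacity model is unrepresentative for this comparison. For ABM, the rank transition is only the first of many crossings in large markets. We have not determined the best constant in Theorem 1 or a matching upper bound in Theorem 3, and correlated preferences remain open.

# Appendix

## A Proof of Proposition 1

Give each school an independent unit-rate Poisson clock, and let each ring fill one of its seats until it is full. Let $A(v)$ and $U(v)$ be the numbers of open schools and vacant seats at time $v$. A school's filling time is distributed as $\Gamma_q$. By memorylessness, its expected number of vacancies at time $v$ is $\mathbb E(\Gamma_q-v)^+$, and the variance of that number is at most $v$.

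Chebyshev's inequality, together with the central limit theorem if $q^*=\infty$, gives
$$\frac{A(q+t\sqrt q)}m\to p(t),\qquad \frac{U(q+t\sqrt q)}{m\sqrt q}\to s(t)\tag{2}$$
in probability, for each $t>-1$. The left sides are monotone in $t$ and the limits are continuous. Hence (2) also holds at random arguments that converge in probability to $t$.

**DA.** Each student takes a uniformly random open school. We can therefore identify successive choices with the rings at open schools, which occur at rate $A(v)$. A student who faces $a$ open schools misses her top $k$ with probability $\binom{m-a}k/\binom mk$. With $p_q(t)=\mathbb P(Z_q>t)$, this gives
$$T_k^{\rm DA}=\binom mk^{-1}\int_0^\infty\mathbb E\Big[A(v)\binom{m-A(v)}k\Big]dv=(m-k)\sqrt q\int_{\mathbb R}p_q(1-p_q)^k\,dt .$$
The last integrand is at most $\min(1,t^{-2})$, so dominated convergence yields the limit. For $q=1$ the integral equals $1/(k+1)$.

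**Rounds of BM and ABM.** Let $A_r$ and $U_r$ be the numbers of open schools and vacancies after $r$ rounds. Then $U_r$ is also the number of unassigned students. Every school that such a student has tried or skipped is full. So the number $L$ of applications that reach open schools in round $r+1$ is $U_r$ under ABM and is $\mathrm{Bin}(U_r,A_r/(m-r))$ under BM. Their destinations are independent and uniform among the open schools.

We realize the round by running the clocks until these $A_r$ schools have rung $L$ times in total. This takes time distributed as $\Gamma_L/A_r$.

Write $q+t_r\sqrt q$ for the time at which round $r$ ends. Then $t_1$ has mean 0 and variance $1/m$. If $t_r\to t$ in probability, (2) and the law of large numbers show that $t_{r+1}-t_r$ tends to $s(t)/p(t)$ under ABM and to $s(t)$ under BM. By induction, $t_r\to a_r$ and $t_r\to b_r$ respectively.

For $r\ge1$ we have $U_r\le U_1$, and $\|U_1\|_2\le m\sqrt q$ by Minkowski's inequality. Thus $U_r/(m\sqrt q)$ is uniformly integrable. Since $T_k^{\rm BM}=\mathbb EU_k$, the claim for BM follows.

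**Ranks under ABM.** Consider a student who is unassigned after $r$ rounds, and suppose that exactly $r$ of her applications go to her top $k$ schools. These $k$ schools are all full at the start of round $r+1$. Her next school is therefore open with probability $A_r/(m-k)$.

The position of her next open school is independent of its identity, and only identities affect the run of the mechanism. So these probabilities remain valid conditional on the entire *record* of who applies where in each round. Summing over students and over $r$ gives
$$T_k^{\rm ABM}=\mathbb E\,U_{\hat J_k},\tag{3}$$
where, given the record, $\hat J_1=1$ and $\hat J$ moves from $r$ to $r+1$ between times $j$ and $j+1$ with probability $A_r/(m-j)$. Only the states $r\le k$ occur, and $A_r/(m-j)\to p(a_r)$ in probability. The claim follows. ∎

## B Proof of Proposition 2

**Step 1 (change of variable).** Put $x=-\ln p(t)$, $g(x)=dt/dx=p(t)/|p'(t)|$, and
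$$\eta(x)=-\frac{g'(x)}{g(x)}=-\frac d{dt}\frac{p(t)}{|p'(t)|}.$$
For finite $q^*$ and $v=q^*+t\sqrt{q^*}$, we have $p/|p'|=(q^*)^{-1/2}\int_0^\infty(1+w/v)^{q^*-1}e^{-w}dw$ and $x\sim v$. For $q^*=\infty$, we have $p/|p'|=\int_0^\infty e^{-tw-w^2/2}dw$ and $x\sim t^2/2$. Differentiating gives, as $x\to\infty$,
$$\eta\equiv0\ \ (q^*=1),\qquad \eta(x)\sim\frac{q^*-1}{x^2}\ \ (2\le q^*<\infty),\qquad \eta(x)\sim\frac1{2x}\ \ (q^*=\infty).\tag{4}$$
In particular, $g$ decays at most polynomially. Since $g(x+y)/g(x)=\exp(-\int_x^{x+y}\eta)$,
$$\frac{g(x+y)}{g(x)}-1=\begin{cases}-(y+o(1))\,\eta(x)&\text{uniformly for bounded }y,\\ O(|y|\,\eta(x))&\text{for all }y\ge-x/2.\end{cases}\tag{5}$$
Dominated convergence now yields
$$s(t)=\int_x^\infty e^{-y}g(y)\,dy=e^{-x}g(x)\big(1-(1+o(1))\eta(x)\big).\tag{6}$$

**Step 2 (DA).** We have $\tau_k^{\rm DA}=\mathbb Eg(M)/(k+1)$, where $M$ is the maximum of $k+1$ independent unit exponentials. The event $M<\frac12\ln k$ has probability $(1-k^{-1/2})^{k+1}$ and contributes at most $(1-k^{-1/2})^{k-1}\tau_1^{\rm DA}$ to $\tau_k^{\rm DA}$. Both quantities decay faster than any power of $k$.

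The variable $M-\ln k$ has bounded variance, and its mean tends to $\gamma$. So (5) gives
$$k\tau_k^{\rm DA}=g(\ln k)\big(1-(\gamma+o(1))\eta(\ln k)+O(1/k)\big).\tag{7}$$

**Step 3 (BM).** Since $s$ is positive and continuous, $b_k\to\infty$. Put $x_k=-\ln p(b_k)$. On $[b_k,b_{k+1}]$ we have $s(b_k)(1-p(b_k))\le s\le s(b_k)$. Hence
$$\int_{b_k}^{b_{k+1}}\frac{dt}{s(t)}=1+O(e^{-x_k}).$$
On the other hand, (4) and (6) give
$$\int_0^{b_k}\frac{dt}{s(t)}=e^{x_k}\big(1+(1+o(1))\eta(x_k)\big)+O(1).$$
Comparing the two displays shows first that $x_k=\ln k+o(1)$, and then that the last integral is $k+O(\ln k)$. Multiply it by (6) at $t=b_k$. The terms of order $\eta$ cancel, and (5) gives
$$k\tau_k^{\rm BM}=g(\ln k)\big(1+o(1)\,\eta(\ln k)+O(k^{-1}\ln k)\big).$$
Together with (4) and (7), this proves part 1.

**Step 4 (closed form).** For $q^*=1$ we have $p(a_r)=s(a_r)=e^{-r}$. Set $J_0=0$ and $\mu_k(i)=\mathbb Ee^{-iJ_k}$ for $i\ge1$. Then
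$$\mu_0(i)=1,\qquad \mu_{k+1}(i)=\mu_k(i)-(1-e^{-i})\mu_k(i+1).\tag{8}$$
The numbers $w_j=e^{-j}\prod_{l>j}(1-e^{-l})$, $j\ge0$, form the distribution of the last success in independent trials with success probabilities $1,e^{-1},e^{-2},\dots$. Let $W$ equal $e^{-j}$ with probability $w_j$.

From $w_j(1-e^{-j})=w_{j-1}/e$ for $j\ge1$ we obtain $\mathbb EW^i=(1-e^{-i})\mathbb EW^{i-1}$. Therefore $\mathbb E[W^{i-1}(1-W)^k]/\mathbb EW^{i-1}$ solves (8). Taking $i=1$ proves part 3.

**Step 5 (ABM).** The holding times $G_l$ of a counter are independent geometric variables with $\mathbb EG_l^2\le2/\pi_l^2$. Also, $J_k\le r$ exactly when $G_1+\dots+G_r\ge k$. The inequalities of Markov and Minkowski give
$$\mathbb P(J_k\le r)\le\frac2{k^2}\Big(\sum_{l\le r}\frac1{\pi_l}\Big)^2.\tag{9}$$

**Lemma 1.** *Consider a sequence of counters with $k,R\to\infty$. Suppose that $k\pi_{R+i}\to ze^{-i}$ for each $i\in\mathbb Z$ and that $k\pi_l\ge c\,2^{R-l}$ for all $l\le R$, where $z,c>0$ are fixed. Then $\mathbb P(J_k\le R+i)$, and hence $\mathbb P(J_k=R+i)$, converges to a limit that depends only on $i$ and $z$.*

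*Proof.* Any finitely many of the variables $G_{R+j}/k$ converge jointly in distribution to $e^jE_j/z$, where the $E_j$ are independent unit exponentials. The sum $\sum_{l\le R-I}G_l/k$ has mean $O(2^{-I})$. Hence $\sum_{l\le R+i}G_l/k$ converges in distribution to $z^{-1}\sum_{j\le i}e^jE_j$, which has no atoms. ∎

Write $\ell_i(z)$ for the limit of $\mathbb P(J_k=R+i)$.

As in Step 3, $a_r\to\infty$. Now put $x_r=-\ln p(a_r)$. By (6),
$$\int_{x_r}^{x_{r+1}}g=a_{r+1}-a_r\sim g(x_r),$$
so (5) gives $x_{r+1}-x_r\to1$. Consecutive ratios of both $p(a_r)$ and $s(a_r)$ therefore tend to $1/e$. Since $2<e<3$, Lemma 1 applies whenever $kp(a_R)\to z>0$.

For $i\ge0$ we have $s(a_{R+i})/s(a_R)=O(2^{-i})$ and $s(a_{R-i})/s(a_R)=O(3^i)$, while $\mathbb P(J_k\le R-i)=O(4^{-i})$ by (9). Also $ks(a_R)\sim z\,g(\ln k)$ by (5) and (6). Dominated convergence gives
$$\frac{k\tau_k^{\rm ABM}}{g(\ln k)}\to z\sum_{i\in\mathbb Z}e^{-i}\ell_i(z).$$
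This limit does not depend on $q^*$, so we may evaluate it at $q^*=1$, where $g=1$. Take $k=\lfloor ze^R\rfloor$ in part 3. After multiplication by $k$, the term $j=R+i$ tends to $ze^{-i}\exp(-ze^{-i})$ and is at most $ke^{-j}\exp(-ke^{-j})$. Therefore
$$z\sum_{i\in\mathbb Z}e^{-i}\ell_i(z)=\Psi(\ln z).\tag{10}$$
With (7), this proves part 2. ∎

## C Proof of Theorem 2

Let $q=1$, let $U_k$ be the number of students unassigned after $k$ rounds of BM, and let $T_k=\mathbb EU_k$. At step $k\le m-2$ write
$$N=m-k,\qquad \beta=1-1/N,\qquad \lambda=-\ln\beta\in\Big[\frac1N,\frac1{N-1}\Big],\qquad f(u)=u\beta^u.$$
An unassigned student has been rejected by $k$ full schools, so $U_k\le N$. Given $U_k=u$, the variable $U_{k+1}$ counts the empty boxes among $u$ marked ones when $u$ balls are thrown uniformly into $N$ boxes. Thus
$$\mathbb E[U_{k+1}\mid U_k=u]=f(u),\qquad \mathbb E[U_{k+1}(U_{k+1}-1)\mid U_k=u]=u(u-1)(1-2/N)^u.\tag{11}$$
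For $k<m$ we have $T_k>0$, and we define
$$\rho_k=\frac{T_k}{m-k},\qquad \kappa_k=\frac{\mathbb E[U_k(U_k-1)]}{T_k^2},\qquad D_k=\frac1{\rho_k}-(k+1).$$
By Proposition 1, $D_k$ has the sign of $T_k^{\rm DA}-T_k^{\rm BM}$.

Let $Y$ have the distribution $\mathbb P(Y=u-1)=u\,\mathbb P(U_k=u)/T_k$. Then $0\le Y\le N-1$, and
$$\mathbb EY=\kappa_kT_k,\qquad \rho_{k+1}=\rho_k\,\mathbb E\beta^Y.\tag{12}$$

**Lemma 2.** *The sequences $\rho_k$ and $\kappa_k$ are nonincreasing. If $\kappa_k(1+\rho_k)\le1$, then $D_k\ge D_{k+1}\ge\dots\ge D_{m-1}$.*

*Proof.* The claim for $\rho_k$ follows from (12). The function $y\beta^{2y}$ is concave on $[0,1/\lambda]\supseteq[0,N-1]$, and $\beta^y$ is convex. Using (11), $1-2/N\le\beta^2$, and Jensen's inequality twice,
$$\mathbb E[U_{k+1}(U_{k+1}-1)]\le T_k\beta^2\,\mathbb E[Y\beta^{2Y}]\le T_k\beta^2\,(\mathbb EY)\,\beta^{2\mathbb EY}\le\kappa_k\big(T_k\beta\,\mathbb E\beta^Y\big)^2=\kappa_kT_{k+1}^2 .$$
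So $\kappa_{k+1}\le\kappa_k$, and the condition $\kappa_k(1+\rho_k)\le1$ persists once it holds. Under that condition, Bernoulli's inequality gives $\mathbb E\beta^Y\ge1-\kappa_k\rho_k\ge1/(1+\rho_k)$. By (12), $1/\rho_{k+1}\le1/\rho_k+1$. ∎

**Lemma 3.** *Uniformly for $1\le k\le m/2$, $\|U_k-T_k\|_4=O(\sqrt{m/k})$. If $k\to\infty$ and $k/m\to0$, then $T_k\sim m/k$.*

*Proof.* Assume $m\ge10$, so that $N\ge5$. Define $z_0=m$ and $z_{k+1}=f(z_k)$. Then $0<z_k\le m-k$, because $\max f\le N/e$. We have
$$\frac1{z_{k+1}}-\frac1{z_k}=\frac{e^{\lambda z_k}-1}{z_k}=\lambda+O(\lambda^2z_k).$$
This increment is at least $1/m$, so $z_k\le m/(k+1)$. Substituting this bound and summing gives
$$m/z_k=k+O\big(\ln(k+2)+k^2/m\big).\tag{13}$$
In particular, $z_k$ is of order $m/(k+1)$.

For $u\in[0,N]$, the slope of the chord of $f$ between $u$ and $z_k$ is at most $\beta^{z_k}=z_{k+1}/z_k$, because $\beta^u$ is decreasing. The slope is at least $-1/(N-1)\ge-1/4\ge-\beta^{z_k}$, because $f'(u)=(1-\lambda u)\beta^u$. Hence $X_k=U_k/z_k-1$ satisfies
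$$X_{k+1}=\theta X_k+\zeta,\qquad \zeta=\frac{U_{k+1}-f(U_k)}{z_{k+1}},$$
where $\theta$ is a function of $U_k$ with $|\theta|\le1$, and $\mathbb E[\zeta\mid U_k]=0$.

Occupancy indicators of boxes are negatively associated (Dubhashi and Ranjan, 1998). For negatively associated variables, the expectation of a convex function of the sum is at most its value for independent variables with the same marginals (Shao, 2000). The expected number of marked boxes that are hit is at most $\nu=U_k^2/N$. So the conditional second and fourth central moments of $U_{k+1}$ are at most $\nu$ and $\nu+3\nu^2$. Since $z_{k+1}\ge z_k/4$, there is an absolute constant $c$ with
$$\mathbb E[\zeta^2\mid U_k]\le\frac{c(1+X_k^2)}m,\qquad \mathbb E[\zeta^4\mid U_k]\le\frac{c(k+1)(1+X_k^4)}{m^2}.$$
As $X_0=0$, the first bound gives $\mathbb EX_k^2=O(k/m)$. Expanding the fourth power and using $4|X_k||\zeta|^3\le2X_k^2\zeta^2+2\zeta^4$, we get
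$$\mathbb EX_{k+1}^4\le\mathbb EX_k^4+8\,\mathbb E[X_k^2\zeta^2]+3\,\mathbb E\zeta^4\le\big(1+O(1/m)\big)\mathbb EX_k^4+O\big((k+1)/m^2\big).$$
Thus $\mathbb EX_k^4=O(k^2/m^2)$. Both claims now follow from (13). ∎

**Lemma 4.** *As $k\to\infty$, uniformly in $m\ge k^{3/2}$,*
$$\kappa_k=1-\Big(\frac23+o(1)\Big)\frac km,\qquad D_k=\Big(\frac12+o(1)\Big)\ln k-\Big(\frac13+o(1)\Big)\frac{k^2}m .$$

*Proof.* In this range Lemma 3 gives $T_k\sim m/k\to\infty$ and $\mathbb EU_k^j\sim T_k^j$ for $j\le4$. It also gives $V_k:=\operatorname{Var}U_k=O(m/k)$. By (11),
$$\operatorname{Var}(U_{k+1}\mid U_k=u)=u\beta^u(1-\beta^u)+u(u-1)\big[(1-2/N)^u-\beta^{2u}\big]=\frac{u^2}N+O\Big(\frac{u^3}{N^2}\Big).$$
The expectation of this conditional variance is $(1+o(1))m/k^2$.

Since $|f''|\le2\lambda$ on $[0,N]$, Taylor's formula at $T_k$ and Lemma 3 give
$$\operatorname{Var}f(U_k)=f'(T_k)^2V_k+O(T_k^{3/2}/m).$$
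Here $f'(T_k)=1-(2+o(1))/k$, and the error term is $o(m/k^2)$. Adding the two contributions,
$$V_{k+1}=(1-4/k)V_k+(1+o(1))\,m/k^2 .$$
Hence $(k+1)^4V_{k+1}-k^4V_k=(1+o(1))mk^2$. Summing from a large fixed index, where the variance is $O(m)$, gives $V_k\sim m/(3k)$. The formula for $\kappa_k=1-(T_k-V_k)/T_k^2$ follows.

Next, $\beta^Y=1-Y/N+\binom Y2/N^2+O(Y^3/N^3)$. The moment estimates give $\mathbb E\binom Y2\sim T_k^2/2$ and $\mathbb EY^3=O(T_k^3)$, so
$$\mathbb E\beta^Y=1-\kappa_k\rho_k+(\tfrac12+o(1))\rho_k^2 .$$
By (12), $\kappa_k\to1$, and $\rho_k\sim1/k$,
$$D_{k+1}-D_k=\kappa_k-1+(\tfrac12+o(1))\rho_k=\frac{1+o(1)}{2k}-\Big(\frac23+o(1)\Big)\frac km .$$
Sum from a large fixed index, at which $D$ is bounded uniformly in $m$ by Lemma 3. ∎

*Proof of Theorem 2.* Let $k_1=\lceil2\sqrt m\rceil$. By Lemma 4 there is a constant $k_0$ such that, for large $m$, $D_k>0$ for all $k_0\le k\le k_1$.

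For each fixed $k\ge1$, Proposition 1 gives $D_k\to1/\tau_k^{\rm BM}-(k+1)$. This limit is positive: we have $1/\tau_1^{\rm BM}=e>2$, and $\tau^{\rm BM}_{k+1}=\tau^{\rm BM}_k\exp(-\tau^{\rm BM}_k)$ implies $1/\tau^{\rm BM}_{k+1}>1/\tau^{\rm BM}_k+1$. So for large $m$, $D_k>0$ for all $1\le k\le k_1$.

Lemmas 3 and 4 also give
$$\kappa_{k_1}(1+\rho_{k_1})=1-\big(\tfrac43-\tfrac12+o(1)\big)m^{-1/2}<1.$$
By Lemma 2, $D_k$ is nonincreasing for $k_1\le k<m$. Hence there is at most one crossing.

Finally, for fixed $c>0$ and $k=\lfloor c\sqrt{m\ln m}\rfloor$, Lemma 4 gives $D_k=(\frac14-\frac{c^2}3+o(1))\ln m$. This is eventually positive if $c<\sqrt3/2$ and eventually negative if $c>\sqrt3/2$. ∎

## D Proof of Theorem 3

**Part 1.** Suppose the number of crossings stays bounded along a sequence with $m\to\infty$. Pass to a subsequence with $q\to q^*$. By Proposition 2 and (1), $\tau_k^{\rm ABM}-\tau_k^\varphi$ changes sign infinitely often. By Proposition 1, any finite number of these sign changes eventually appears in $T_k^{\rm ABM}-T_k^\varphi$, a contradiction.

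**Part 2.** Proposition 1 and Lemma 3 give $T_k^\varphi\sim m/k$. Put $R=\lfloor\ln k\rfloor$ and $u_r=me^{-r}$, so that $u_R\ge m/k\to\infty$. Passing to a subsequence, assume $ke^{-R}\to z$. By (10), it suffices to show
$$T_k^{\rm ABM}/u_R\to\sum_{i\in\mathbb Z}e^{-i}\ell_i(z).\tag{14}$$

Let $U_r=A_r$ now refer to ABM. Given $U_r=u$, the variable $U_{r+1}$ counts the empty boxes when $u$ balls are thrown into $u$ boxes. Its mean lies in $[(u-1)/e,\,u/e]$. Its variance is at most its mean, by negative correlation. Thus $\mathbb EU_r\le u_r$ and
$$\|U_{r+1}-u_{r+1}\|_2\le e^{-1}\|U_r-u_r\|_2+1+\sqrt{u_{r+1}}.$$
By induction, $\|U_r-u_r\|_2\le6\sqrt{u_r}$ as long as $u_r\ge1$. Chebyshev's inequality then has two consequences. First, for such $r$,
$$\mathbb E[1/U_r;\,U_r>0]\le2/u_r+\mathbb P(U_r<u_r/2)=O(1/u_r).\tag{15}$$
Second, by a union bound, $\max_{r\le R+I}|U_r/u_r-1|\to0$ in probability for each fixed $I$.

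Given the record, use common uniform variables to couple the chain $\hat J$ of (3) with the two counters whose step probabilities are $U_r/m$ and $\min\{1,U_r/(m-k)\}$. Up to time $k$, $\hat J$ lies between them. Lemma 1 applies to both counters, so $\mathbb P(\hat J_k=R+i\mid\text{record})\to\ell_i(z)$ in probability. Since $U_{R+i}/u_R\to e^{-i}$ in $L^2$,
$$\mathbb E[U_{R+i};\,\hat J_k=R+i]/u_R\to e^{-i}\ell_i(z).$$

It remains to dominate these terms. For $i\ge0$ they are at most $e^{-i}$. For $r=R+i<R$, we use (9), the inequality $U_r\le U_l$ for $l\le r$, Minkowski's inequality, and (15):
$$\mathbb E[U_r;\,\hat J_k=r]\le\frac{2m^2}{k^2}\,\mathbb E\Big[\Big(\sum_{l\le r}U_l^{-1/2}\Big)^2;\,U_r>0\Big]=O\Big(\frac{m^2}{k^2u_r}\Big)=O(u_Re^{i}).$$
Dominated convergence in (3) proves (14).

By (1) and the continuity of $\Psi$, there is now a constant $L$ with the following property. Among the ranks $L\le k\le m/L$, the difference $T_k^{\rm ABM}-T_k^\varphi$ is positive at every $k=\lfloor e^{j+y_+}\rfloor$ and negative at every $k=\lfloor e^{j+y_-}\rfloor$, $j\in\mathbb N$. These ranks alternate, and there are at least $2\ln m-O(1)$ of them. ∎
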